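# Achieving the Minimax Loss in Reinforcement Learning with Grouped Actions via Adaptive Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merging similar actions into groups makes a large Markov decision process (MDP) cheaper to learn, at the price of an approximation error. Li, Ju and Shroff bounded the resulting loss when all state-group pairs are sampled equally often. We give an adaptive algorithm that improves every term of their bound. With $S$ states, $G$ groups, $K$ samples, discount factor $\gamma$ and failure probability $\delta$, its sampling error is $O\big(\gamma\sqrt{SG\log(S/\delta)/(K(1-\gamma)^3)}\big)$. The logarithm does not contain $G$, which is impossible for any fixed allocation of samples. We prove a matching lower bound for all adaptive learners, including those that ignore the grouping. With singleton groups, these results show that the minimax sample complexity of a discounted MDP with $A$ actions and an adaptively queried generative model is $\Theta\big(SA(1-\gamma)^{-3}\epsilon^{-2}\log(S/\delta)\big)$. The best previous upper bound had $\log(SA/\delta)$.

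## 1 Introduction

The cost of reinforcement learning (RL) grows with the number of actions. When many actions behave alike, one can partition them into $G$ groups and learn only which group to play. Li, Ju and Shroff (2023), cited below as LJS, analyzed this approach with a generative model. Their main theorem bounds the loss by the sum of an approximation error, a sampling error and a planning error.

Later work sharpens two of these terms. The simulation lemma of Lobel and Parr (2024) gives a better approximation error. Zurek and Chen (2026) reduced the logarithm in the sampling error to $\log(SG/\delta)$ and proved this optimal when sample counts are fixed in advance.

A generative model, however, can be queried adaptively. For adaptive learners, the strongest policy-learning lower bound listed by Zurek and Chen has only the factor $\log(1/\delta)$. This leaves a question: *what is the smallest achievable loss when each query may depend on earlier answers?*

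The answer lies between the known bounds: *adaptivity removes the number of groups from the logarithm, but it cannot remove the number of states.* Our contributions are the following.

- We give an algorithm whose sampling error has the factor $\log(S/\delta)$ for any number of groups. The bound has small explicit constants and holds from two samples per pair onward (Theorem 1).
- We prove matching lower bounds. They determine the minimax loss of grouped MDPs up to universal constants for all budgets $K\ge 2SG$ outside a constant-factor window around $SA$ (Theorem 2).
- We deduce the adaptive minimax sample complexity of ordinary discounted MDPs, with no logarithmic gap (Corollary 1).

## 2 Related Work

**Learning with a Generative Model.** Let $H=1/(1-\gamma)$. The following bounds on the cost of finding an $\epsilon$-optimal policy have the form $SAH^3\epsilon^{-2}L$, up to constants.

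| Reference | Bound | Factor $L$ | Scope |
|---|---|---|---|
| Azar et al. (2013) | upper | $\log(SA/\delta)$ | $\epsilon\le\sqrt{H/S}$ |
| Agarwal et al. (2020); LJS | upper | $\log(SAH/\delta)$ | $\epsilon\lesssim\sqrt H$ |
| Li et al. (2020) | upper | $\log(SAH/(\epsilon\delta))$ | $\epsilon\le H$ |
| Zurek and Chen (2026) | upper and lower | $\log(SA/\delta)$ | fixed allocations |
| Feng et al. (2019) | lower | $\log(1/\delta)$ | adaptive learners |
| **This paper** | **upper and lower** | $\log(S/\delta)$ | adaptive learners |

A factor $\log(S/\delta)$ also appears in lower bounds of Mortensen and Talebi (2026) for risk-sensitive criteria. The lower bound stated by Azar et al. (2013) concerns estimating all $SA$ optimal action values, which is a different task.

**Action Abstractions.** We use the grouping model of LJS. Our approximation term follows from the overlap argument of Lobel and Parr (2024), and the same expression occurs in the tightness example of LJS. We do not claim that term as new.

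**Elimination and Constraint Sampling.** In bandits, median elimination removes the logarithm of the number of arms (Even-Dar et al., 2006), and its rate is optimal (Mannor and Tsitsiklis, 2004). It cannot simply be run at each state of an MDP, because the ranking of actions depends on unknown values at other states. We build instead on the constraint sampling method of Clarkson (1995) for linear programs. Our tests use increasing sample sizes, as do the bandit comparisons of Assadi and Wang (2020). The new step is to show that Clarkson's method can be run on noisy Bellman constraints at the cost of about one coarse estimate per constraint.

## 3 System Model

### 3.1 MDP Preliminaries

Let $\mathcal M=(\mathcal S,\mathcal A,P,R,\gamma)$ have $S$ states, $A$ actions, deterministic rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. We write $V^\pi_{\mathcal M}$ for the discounted value of a stationary policy and $V^*_{\mathcal M}$ for the optimal value. The *loss* of $\pi$ is $\|V^*_{\mathcal M}-V^\pi_{\mathcal M}\|_\infty$. Vector inequalities are entrywise, a scalar added to a vector is added to every entry, and logarithms are natural.

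### 3.2 Action Grouping

A surjection $g:\mathcal A\to\mathcal G$ defines $G=|\mathcal G|$ groups $\mathcal A_h=g^{-1}(h)$. A fixed lower-level policy $\pi^{\mathsf i}(\cdot|s,h)$ selects an action in $\mathcal A_h$. For a pair $z=(s,h)$ in $\mathcal Z=\mathcal S\times\mathcal G$, put

$$r_z=\mathbb E_{a\sim\pi^{\mathsf i}(\cdot|s,h)}R(s,a),\qquad P_z=\mathbb E_{a\sim\pi^{\mathsf i}(\cdot|s,h)}P(\cdot|s,a).$$

These define the grouped MDP $\mathcal M_G$. The value of a policy $\pi$ in $\mathcal M_G$ equals the value of the joint policy $\pi\circ\pi^{\mathsf i}$ in $\mathcal M$.

The deviation factors of LJS are

$$\beta_P=1-\min_{s,h}\sum_{s'}\min_{a\in\mathcal A_h}P(s'|s,a),\qquad \beta_R=\max_{s,\;g(a)=g(a')}\big(R(s,a)-R(s,a')\big).$$

They enter our bounds through

$$\Phi(\beta_P,\beta_R)=H-\frac{1-\beta_R}{1-\gamma+\gamma\beta_P}=\frac{\beta_R+\gamma H\beta_P}{1-\gamma+\gamma\beta_P},$$

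which is nondecreasing in both arguments.

### 3.3 Model-based RL with Adaptive Screening

As in LJS, a query at $z$ returns $r_z$ and an independent draw from $P_z$. If $\pi^{\mathsf i}$ is deterministic, this is an ordinary query to $\mathcal M$. An *$n$-sample row* at $z$ is the empirical distribution of $n$ such draws.

A set $\mathcal L\subseteq\mathcal Z$ is *complete* if it contains a pair at every state. Rows $(\hat P_z)_{z\in\mathcal L}$ on a complete set define an empirical MDP in which only the pairs in $\mathcal L$ are available. Let $\hat V$ be its optimal value. We assume a deterministic planner that returns a deterministic policy $\pi$ and a vector $v$ with

$$\hat V-\epsilon_{\rm opt}\le v\le r^\pi+\gamma\hat P^\pi v. \tag{1}$$

The second inequality implies $v\le\hat V^\pi\le\hat V$. Any deterministic policy with $\|\hat V-\hat V^\pi\|_\infty\le\epsilon_{\rm opt}$, the condition used in Lemma 2 of LJS, satisfies (1) with $v=\hat V^\pi$. So do the $T$-th value iterate from zero and its greedy policy, with $\epsilon_{\rm opt}=\gamma^TH$.

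**Algorithm 1 (Adaptive screening).** The inputs are $\delta\in(0,1)$ and a budget $K=2bSG$, where $b\ge1$ is an integer. Set $\theta=\delta/(16S)$ and $\ell=\log(1/\theta)$.

If $\log G<6\ell$, draw a $2b$-sample row at every pair and return the planner's policy. This branch is the algorithm of LJS.

Otherwise, let $m=2^J\ge2$ be the largest power of two with $3m\ell\le\log G$, and set $\tau=\theta^m$. Start from $\mathcal C_0=\mathcal S\times\{h_0\}$ for an arbitrary group $h_0$. For $t=1,\dots,S+1$:

1. **Subsample.** Put each pair in $\mathcal X_t$ independently with probability $\tau$. Form the shortlist $\mathcal L_t=\mathcal C_{t-1}\cup\mathcal X_t$.
2. **Plan.** Draw a fresh $mb$-sample *planning row* $\tilde P^t_z$ for each $z\in\mathcal L_t$. Run the planner on these rows to obtain $(\pi_t,v_t)$.
3. **Screen.** For each $z=(s,h)\notin\mathcal L_t$, test
$$r_z+\gamma\hat P^j_zv_t>v_t(s)+\epsilon_{\rm opt} \tag{2}$$
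for $j=0,1,\dots,J$, stopping at the first failure. The *screening row* $\hat P^j_z$ uses its own $2^jb$ samples. It is drawn when first needed and reused in later rounds.
4. **Promote.** Let $\mathcal C_t$ consist of $\mathcal L_t$ and the pairs that passed all $J+1$ tests.

Return $\hat\pi(s)=\pi_{t(s)}(s)$, where $t(s)$ maximizes $v_t(s)$ over $t$. If a query would exceed the budget, stop and return an arbitrary policy.

## 4 Main Results on Performance Evaluation

**Theorem 1.** *Let $K$ be a positive multiple of $2SG$. Algorithm 1 makes at most $K$ queries, and with probability at least $1-\delta$,*

$$\big\|V^*_{\mathcal M}-V^{\hat\pi\circ\pi^{\mathsf i}}_{\mathcal M}\big\|_\infty\le\underbrace{\Phi(\beta_P,\beta_R)}_{\text{approximation error}}+\underbrace{\gamma\sqrt{\frac{2SG\,\Lambda}{K(1-\gamma)^3}}+\frac{2\epsilon_{\rm opt}}{1-\gamma}}_{\text{estimation error}},$$

*where*

$$\Lambda=\min\Big\{\log\frac{16SG}{\delta},\ 7\log\frac{16S}{\delta}\Big\}.$$

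The *approximation error* does not depend on the data and never exceeds $H$. The *estimation error* stays bounded as $G\to\infty$ when the average number $K/(SG)$ of samples per pair is held fixed.

**Comparison with Li, Ju and Shroff (2023).** Put $L_0=\log(8SGH/\delta)$. Their theorem requires $K\ge648SGH^2L_0$ and gives the bound

$$2(\gamma H^2\beta_P+H\beta_R)+20\gamma\sqrt{SGH^3L_0/K}+4H\epsilon_{\rm opt}.$$

Each term of Theorem 1 is at most half of the corresponding term here. The sample size requirement disappears, and both $G$ and $H$ leave the logarithm.

**Comparison with Zurek and Chen (2026).** Applied to $\mathcal M_G$, their theorem gives the sampling error $37\sqrt{SGH^3\log(16SG/\delta)/K}$. Ours is smaller for all parameter values, and the ratio tends to zero when $\log G/\log(16S/\delta)\to\infty$. By their lower bound, no fixed allocation achieves our rate in that regime.

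## 5 Performance-complexity trade-off

Theorem 1 bounds the loss of one algorithm. We now show that the trade-off it expresses applies to every learner.

Fix $g$ and $\beta_P,\beta_R\in[0,1]$, and consider all MDPs whose deviation factors are at most these numbers. A *learner* may be randomized. It makes at most $K$ adaptive queries to arbitrary state-action pairs, observes a reward and a next state each time, and returns a stationary, possibly stochastic, policy. Let $\mathcal E(K)$ be the infimum of those $\epsilon$ for which some learner has loss at most $\epsilon$, with probability at least $1-\delta$, on every MDP in the class. Define

$$\psi(k)=\gamma H\min\Big\{1,\sqrt{HSk\log(S/\delta)/K}\Big\}.$$

**Theorem 2.** *Let $S,G\ge2$ and $\delta\le1/16$.*

*(a) For every $K\ge1$, we have $\mathcal E(K)\ge\psi(G)/126$.*

*(b) If $2SG\le K\le(S-1)A/4$, then*

$$\max\Big\{\Big(1-\frac{3}{2A}\Big)\Phi(\beta_P,\beta_R),\ \frac{\psi(G)}{126}\Big\}\le\mathcal E(K)\le\Phi(\beta_P,\beta_R)+8\psi(G).$$

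*(c) If $K\ge4SA$, then $M/252\le\mathcal E(K)\le11M$, where*

$$M=\min\{\Phi(\beta_P,0)+\psi(G),\ \psi(A)\}.$$

In regime (b), the learner cannot visit most state-action pairs, and learning at the group level is optimal up to constants. In regime (c), it can read all rewards. The better of using the grouping and ignoring it is then optimal up to constants.

**Corollary 1.** *Let $S,A\ge2$, $\gamma\ge1/2$, $\delta\le1/16$ and $0<\epsilon\le H/300$. The least budget with which an adaptive learner finds an $\epsilon$-optimal policy with probability $1-\delta$ in every MDP is*

$$\Theta\Big(\frac{SA}{(1-\gamma)^3\epsilon^2}\log\frac S\delta\Big).$$

*Proof.* Use singleton groups and exact planning. By Theorem 1, $K=2SA\lceil7H^3\ell/\epsilon^2\rceil$ suffices. Since $\epsilon<\gamma H/126$, Theorem 2(a) forces $K\ge\gamma^2SAH^3\log(S/\delta)/(126\epsilon)^2$. ∎

## 6 Proof Sketch of Main Theorem and Tightness Analysis

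**Proof Sketch.** For accuracy, the screening rows need to be reliable only at the $S$ pairs of one optimal policy. This is the source of $\log(S/\delta)$. Each of those pairs is promoted at most once, so some round promotes none of them. In that round, $v_t$ cannot be much below the optimal value. The planning rows are large enough for a union bound over all pairs, so the returned policy nearly attains $\max_tv_t$.

For the cost, Clarkson's sampling argument shows that few pairs outside the shortlist would violate the current Bellman equation if given $mb$ fresh samples. We transfer this fact to smaller samples. If each of several independent rows violates a linear inequality, so does their average. Hence a violation probability of at most $\theta^m$ with $mb$ samples forces one of at most $\theta^{2^j}$ with $2^jb$ samples. Nearly every pair therefore fails its first test. No variance estimate is needed.

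**Tightness Analysis.** By Theorem 2(a), the sampling term is optimal up to a universal constant until it reaches the trivial level $\gamma H$. By Theorem 2(b), no learner whose budget is independent of $A$ can have a coefficient below one on $\Phi$. We make no optimality claim for the planning term.

## 7 Conclusion and Discussion

Adaptive sampling changes the minimax rate of discounted RL, and the correct logarithm is $\log(S/\delta)$. The improvement concerns very large action sets: screening starts only when $G\ge(16S/\delta)^6$. When $G$ is polynomial in $S/\delta$, our lower bound shows that adaptivity can gain at most a constant factor. We have not determined the best constants, the transition between regimes (b) and (c), or whether $\log S$ is needed when the loss is measured from a single initial state.

## Appendix A. Additional Notations

Put $N=SG$. We write $V^\pi$ and $V^*$ for values in $\mathcal M_G$. Fix a deterministic optimal policy $\pi^*$ of $\mathcal M_G$, and let $z^*_s=(s,\pi^*(s))$.

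For $\kappa>0$ and $f\in\mathbb R^{\mathcal S}$, define

$$U_\kappa(z,f)=\max_{\mathrm{KL}(q\|P_z)\le\kappa}qf,\qquad D_\kappa(z,f)=\min_{\mathrm{KL}(q\|P_z)\le\kappa}qf,\qquad \omega(\kappa)=\gamma\sqrt{H^3\kappa/2}.$$

Both $U_\kappa$ and $D_\kappa$ are monotone in $f$ and commute with positive scaling and with adding constants. By contraction, the robust Bellman equation (Iyengar, 2005)

$$\underline V_\kappa(s)=r_{z^*_s}+\gamma D_\kappa(z^*_s,\underline V_\kappa)$$

has a unique solution. This solution does not depend on the data. A row $q$ at $z^*_s$ is *$\kappa$-faithful* if $r_{z^*_s}+\gamma q\underline V_\kappa\ge\underline V_\kappa(s)$.

A row $q$ at $z=(s,h)$ *violates* a vector $V$ if $r_z+\gamma qV>V(s)$. Let $\sigma_z(n,V)$ be the probability that a fresh $n$-sample row violates $V$. The pair $z$ is *light* for $V$ if $\sigma_z(mb,V)\le\tau$, and *heavy* otherwise.

For the analysis, generate all sets $\mathcal X_t$ and all rows $\tilde P^t_z,\hat P^j_z$, for every $z\in\mathcal Z$, independently and in advance. The algorithm pays only for the rows it reads. We study the run without the budget cutoff and bound the probability that it exceeds the budget.

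Let $V_t$ be the exact optimal value of the empirical MDP of round $t$. By (1),

$$V_t-\epsilon_{\rm opt}\le v_t\le V_t. \tag{3}$$

In particular, a row that passes test (2) violates $V_t$. Finally, define:

- $\mathcal Y_t$, the set of pairs outside $\mathcal L_t$ that are heavy for $V_t$;
- $F_{z,t,j}$, the event that $z\notin\mathcal L_t$, $z$ is light for $V_t$, and $\hat P^j_z$ violates $V_t$.

## Appendix B. Proof of Theorem 1

The theorem follows by adding the bounds of the next two lemmas.

**Lemma 1 (Approximation error).** $V^*_{\mathcal M}-V^*\le\Phi(\beta_P,\beta_R)$. *If $\pi^{\mathsf i}$ always selects an action of largest reward in its group, the bound improves to $\Phi(\beta_P,0)$.*

**Lemma 2 (Estimation error).** *With probability at least $1-\delta$,*

$$V^*-V^{\hat\pi}\le\gamma\sqrt{2NH^3\Lambda/K}+2H\epsilon_{\rm opt}.$$

### B.1 Approximation Error: Proof of Lemma 1

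We use the argument of Lobel and Parr (2024) in coupling form. Let $\mu$ be a deterministic optimal policy of $\mathcal M$. Compare it with the policy $s\mapsto g(\mu(s))$ of $\mathcal M_G$.

At a common state $s$, both transition laws dominate the measure $\min_{a\in\mathcal A_{g(\mu(s))}}P(\cdot|s,a)$, whose mass is at least $1-\beta_P$. Thus the two chains, started at the same state, can be coupled to agree at time $t$ with probability at least $(1-\beta_P)^t$.

The reward advantage of $\mu$ is at most $\beta_R$ when the states agree, and at most one otherwise. Its expectation at time $t$ is therefore at most $1-(1-\beta_R)(1-\beta_P)^t$. Multiplying by $\gamma^t$ and summing gives $\Phi(\beta_P,\beta_R)$. If $\pi^{\mathsf i}$ maximizes the reward, the advantage at a common state is at most zero. ∎

### B.2 Estimation Error: Proof of Lemma 2

We use Lemmas 3–7, proved in Section B.3. Steps 1–4 treat the case $\log G\ge6\ell$. There the choice of $m$ gives

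$$\tau^6<1/G\le\tau^3,\qquad \tau\le\theta^2,\qquad m\tau\le2\theta^2. \tag{4}$$

**Step 1: the budget suffices.** Let $\mathcal B=\mathcal C_{S+1}\cup\bigcup_t\mathcal Y_t$. If $z$ is promoted in round $t$, then either $z\in\mathcal Y_t$ or $F_{z,t,J}$ occurs. Counting the initial, subsampled, heavy and promoted light pairs, Lemmas 6 and 7 give

$$\mathbb E|\mathcal B|\le S+(S+1)\big(N\tau+S/\tau^2+N\tau\big)\le7SN\tau.$$

Here we used $S/\tau^2\le N\tau$ and $1\le N\tau$, both from (4).

Any pair receives at most $(S+1)mb+2mb\le4Smb$ queries. A pair outside $\mathcal B$ is never shortlisted and is light in every round. Its row $\hat P_z^{j+1}$ is read only if $F_{z,t,j}$ occurs for some $t$. The total number of queries is therefore at most $Nb+Z$, where

$$Z=4Smb|\mathcal B|+\sum_{z,t}\sum_{j<J}2^{j+1}b\,\mathbf 1(F_{z,t,j}).$$

By Lemma 7, (4) and $\theta=\delta/(16S)$,

$$\frac{\mathbb EZ}{Nb}\le28S^2m\tau+4S\sum_{j\ge0}2^j\theta^{2^j}\le56S^2\theta^2+\frac{4S\theta}{(1-\theta)^2}\le\Big(\frac7{32}+\frac{64}{225}\Big)\delta<\frac{2\delta}3.$$

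By Markov's inequality, the run exceeds $2Nb=K$ queries with probability at most $2\delta/3$.

**Step 2: a good event.** Put $\kappa_0=\ell/b$ and $\kappa_1=7\ell/b$. Consider two properties.

- (G1) All screening and planning rows at the pairs $z^*_s$ are $\kappa_0$-faithful.
- (G2) $\tilde P^t_zV_t\le U_{\kappa_1}(z,V_t)$ for all $t$ and all $z\in\mathcal L_t$.

Apply Lemma 3 to the fixed vector $\underline V_{\kappa_0}$. Property (G1) fails with probability at most

$$S\sum_{j\ge0}\theta^{2^j}+S(S+1)\tau\le\frac\delta{15}+\frac\delta{128}.$$

The set $\mathcal L_t$ is independent of the planning rows of round $t$, so Lemma 5 applies conditionally on it. By (4), property (G2) fails with probability at most

$$2(S+1)N\tau^7\le4S^2\tau\le\delta/64.$$

Together with Step 1, these probabilities sum to less than $\delta$. Assume from now on that the budget suffices and that (G1) and (G2) hold.

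**Step 3: some round has a high value.** A promoted pair belongs to every later shortlist, so it is never promoted again. There are $S$ pairs $z^*_s$ and $S+1$ rounds. Hence some round $t$ promotes none of them.

For each state $s$, there is then a $\kappa_0$-faithful row $q_s$ with

$$r_{z^*_s}+\gamma q_sv_t\le v_t(s)+\epsilon_{\rm opt}.$$

If $z^*_s\notin\mathcal L_t$, take the screening row that failed (2). If $z^*_s\in\mathcal L_t$, take its planning row, and use (3) and the Bellman equation for $V_t$.

Let $W=\max_{t'}v_{t'}$, taken entrywise. Lemma 4(b) gives

$$W\ge v_t\ge V^*-\omega(\kappa_0)-H\epsilon_{\rm opt}. \tag{5}$$

**Step 4: the output nearly attains this value.** The output rule is a form of policy switching (Chang et al., 2004). Fix $s$, and put $t=t(s)$ and $z=(s,\hat\pi(s))\in\mathcal L_t$. By (1), (3) and (G2),

$$W(s)=v_t(s)\le r_z+\gamma\tilde P^t_zV_t\le r_z+\gamma U_{\kappa_1}(z,V_t)\le r_z+\gamma U_{\kappa_1}(z,W)+\epsilon_{\rm opt}.$$

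Lemma 4(a) yields $V^{\hat\pi}\ge W-\omega(\kappa_1)-H\epsilon_{\rm opt}$. Combining this with (5),

$$V^*-V^{\hat\pi}\le\omega(\kappa_0)+\omega(\kappa_1)+2H\epsilon_{\rm opt}. \tag{6}$$

Here $\omega(\kappa_0)+\omega(\kappa_1)=(1+\sqrt7)\gamma\sqrt{NH^3\ell/K}$. Since $(1+\sqrt7)^2<14$ and $\Lambda=7\ell$ in this case, the bound follows.

**Step 5: the case $\log G<6\ell$.** Now $\Lambda=\ell+\log G$. View the algorithm as a single round with $\mathcal L_1=\mathcal Z$, planning rows of $2b$ samples and no screening rows. Take $\kappa_0=\kappa_1=\Lambda/(2b)$. By Lemmas 3 and 5, (G1) and (G2) hold except with probability $(S+2N)\theta/G<\delta$. No pair is promoted, so the arguments of Steps 3 and 4 give (6). Finally, $2\omega(\kappa_0)=\gamma\sqrt{2NH^3\Lambda/K}$. ∎

### B.3 Supplemental Lemmas of Theorem 1

The first lemma is a standard form of the Chernoff bound (Csiszár, 1984).

**Lemma 3.** *For a fixed $f$ and an $n$-sample row $\hat p$ at $z$, each of the events $\{\hat pf>U_\kappa(z,f)\}$ and $\{\hat pf<D_\kappa(z,f)\}$ has probability at most $e^{-n\kappa}$.*

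*Proof.* Let $E$ be the first event, and assume $\Pr(E)>0$. Given $E$, the samples have a common marginal $q$. We have $qf=\mathbb E[\hat pf\mid E]>U_\kappa(z,f)$, so $\mathrm{KL}(q\|P_z)>\kappa$. Relative entropy with respect to a product measure is superadditive, so

$$\log\frac1{\Pr(E)}=\mathrm{KL}\big(\Pr(\cdot\mid E)\,\|\,P_z^{\otimes n}\big)\ge n\,\mathrm{KL}(q\|P_z)>n\kappa.$$

For the second event, replace $f$ by $-f$. ∎

**Lemma 4.** *Let $v\in\mathbb R^{\mathcal S}$ and $\eta\ge0$.*

*(a) Let $\pi$ be deterministic and $z_s=(s,\pi(s))$. If $v(s)\le r_{z_s}+\gamma U_\kappa(z_s,v)+\eta$ for all $s$, then $V^\pi\ge v-\omega(\kappa)-H\eta$.*

*(b) If every $s$ has a $\kappa$-faithful row $q_s$ with $r_{z^*_s}+\gamma q_sv\le v(s)+\eta$, then $v\ge V^*-\omega(\kappa)-H\eta$.*

*Proof.* Let $\pi$ be deterministic, and let $Q$ be a stochastic matrix with $\mathrm{KL}(Q_s\|P_{z_s})\le\kappa$ for every $s$. By the chain rule, the laws of $t$ steps under $Q$ and $P^\pi$, from a common start, have relative entropy at most $t\kappa$. By Pinsker's inequality, the expected rewards at time $t$ differ by at most $\sqrt{t\kappa/2}$. Cauchy–Schwarz gives $\sum_{t\ge1}\gamma^t\sqrt t\le\sqrt{\gamma H\cdot\gamma H^2}$. Therefore

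$$\|(I-\gamma Q)^{-1}r^\pi-V^\pi\|_\infty\le\omega(\kappa). \tag{7}$$

For (a), let $Q_s$ attain $U_\kappa(z_s,v)$. Iterating $v\le r^\pi+\gamma Qv+\eta$ gives $v\le(I-\gamma Q)^{-1}r^\pi+H\eta$. Now apply (7).

For (b), let $Q_s$ attain $D_\kappa(z^*_s,\underline V_\kappa)$. Then $\underline V_\kappa=(I-\gamma Q)^{-1}r^{\pi^*}\ge V^*-\omega(\kappa)$ by (7). Faithfulness and the hypothesis give

$$(\underline V_\kappa-v)(s)\le\gamma q_s(\underline V_\kappa-v)+\eta.$$

Taking the maximum over $s$ shows that $\underline V_\kappa-v\le H\eta$. ∎

The next proof uses the absorbing-state construction of Agarwal et al. (2020) and the monotone Bellman residual of Zurek and Chen (2026). We need a one-sided version in terms of relative entropy.

**Lemma 5.** *Let $\mathcal L$ be a fixed complete set with independent $n$-sample rows $\hat P_z$, and let $\hat V$ be the empirical optimal value. For each $z\in\mathcal L$,*

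$$\Pr\big(\hat P_z\hat V>U_\kappa(z,\hat V)\big)\le2e^{-n\kappa}.$$

*Proof.* Write $z=(s,h)$ and condition on all other rows. Call an outcome of $\hat P_z$ *bad* if $\hat P_z\hat V>U_\kappa(z,\hat V)$. We split the bad outcomes according to whether the Bellman inequality $r_z+\gamma\hat P_z\hat V\le\hat V(s)$ is strict.

If it is strict, then $\mathcal L\setminus\{z\}$ is complete and $\hat V$ solves its Bellman equation. That solution is fixed by the conditioning. By Lemma 3, these bad outcomes have probability at most $e^{-n\kappa}$.

For the case of equality, let $T_u$ be the empirical Bellman optimality operator with its output at $s$ replaced by the number $u$. It is a monotone contraction that does not involve $\hat P_z$. Let $W_u$ be its fixed point. Then $\hat V=W_{\hat u}$ for $\hat u=\hat V(s)$.

For $u\ge u'$ we have $T_u(W_{u'}+u-u')\le W_{u'}+u-u'$, and hence $W_u\le W_{u'}+u-u'$. It follows that the vector

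$$f_u=r_z+\gamma W_u-u$$

is entrywise nonincreasing in $u$.

A bad outcome with equality satisfies $\hat P_zf_{\hat u}=0>U_\kappa(z,f_{\hat u})$. There are finitely many such outcomes. If there are any, let $u_0$ be the least value of $\hat u$ among them. This number is fixed by the conditioning, and all these outcomes satisfy

$$\hat P_zf_{u_0}\ge0>U_\kappa(z,f_{u_0}).$$

By Lemma 3, they also have probability at most $e^{-n\kappa}$. ∎

The counting step below is the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001). We apply it to planning rows that the algorithm mostly never reads.

**Lemma 6.** $\mathbb E|\mathcal Y_t|\le S/\tau^2$.

*Proof.* Condition on $\mathcal C_{t-1}$ and on the rows $\tilde P^t_z$ for all $z\in\mathcal Z$. These are independent of $\mathcal X_t$. Let $V[\mathcal X]$ be the optimal value with these rows on $\mathcal C_{t-1}\cup\mathcal X$. Define the event

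$$E_z=\big\{V[\mathcal X_t\cup\{z\}]\ne V[\mathcal X_t\setminus\{z\}]\big\}.$$

It is independent of $\{z\in\mathcal X_t\}$.

A deterministic optimal policy on $\mathcal L_t$ uses $S$ pairs, and deleting any other pair leaves the value unchanged. So $E_z$ holds for at most $S$ members of $\mathcal X_t$. Taking expectations gives $\tau\sum_z\Pr(E_z)\le S$.

If $z\notin\mathcal L_t$ and $\tilde P^t_z$ violates $V_t$, then $V_t$ does not solve the Bellman equation on $\mathcal L_t\cup\{z\}$, so $E_z$ holds. The expected number of such pairs is thus at most $S/\tau$.

Now condition instead on $\mathcal L_t$ and its round-$t$ planning rows, which determine $V_t$. For $z\notin\mathcal L_t$, the row $\tilde P^t_z$ is still fresh, so it violates $V_t$ with probability $\sigma_z(mb,V_t)$. Consequently

$$\tau\,\mathbb E|\mathcal Y_t|\le\mathbb E\sum_{z\notin\mathcal L_t}\sigma_z(mb,V_t)\le S/\tau.\qquad∎$$

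**Lemma 7.** $\Pr(F_{z,t,j})\le\theta^{2^j}$ *for $0\le j\le J$.*

*Proof.* First fix a vector $V$ for which $z$ is light. An $mb$-sample row is the average of $2^{J-j}$ independent rows of $2^jb$ samples. It violates $V$ whenever all of them do. Hence

$$\sigma_z(2^jb,V)^{2^{J-j}}\le\sigma_z(mb,V)\le\theta^{2^J},$$

which gives

$$\sigma_z(2^jb,V)\le\theta^{2^j}. \tag{8}$$

Because screening rows are reused, $V_t$ may depend on $\hat P^j_z$. Consider a second run on the same random variables in which $z$ is never screened or promoted. Its round-$t$ optimal value $V^z_t$ is independent of all screening rows at $z$.

On the event $z\notin\mathcal L_t$, the actual run did not promote $z$ before round $t$. By induction on the rounds, the two runs then have the same shortlists through round $t$, so $V_t=V^z_t$. Thus $F_{z,t,j}$ implies that $z$ is light for $V^z_t$ and that $\hat P^j_z$ violates $V^z_t$. Condition on $V^z_t$ and apply (8). ∎

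## Appendix C. Proof of Theorem 2

All hard instances have states $0,1,\dots,d$, where $d=S-1$. State $0$ is absorbing with reward zero. From any other state, an action either stays there or exits to $0$. A policy with mean reward $\rho$ and mean exit probability $x$ at a state $s\ge1$ has value

$$\frac{\rho}{1-\gamma+\gamma x} \tag{9}$$

at that state.

### C.1 Lower Bound on the Sampling Error

The construction follows Mannor and Tsitsiklis (2004) and Azar et al. (2013). The factor $\log S$ comes from dividing the failure probability among $d$ disjoint events.

Partition $\mathcal A$ into $k\ge2$ nonempty classes. Let $q=(1-\gamma)/2$ and $0<\eta\le1/4$. For $\xi\in\{1,\dots,k\}^d$, the MDP $\mathcal M_\xi$ has reward one at every state $s\ge1$. There, an action of class $c$ has exit probability

$$\begin{cases}q(1-\eta),&c=1,\\ q(1-2\eta),&c=\xi_s\ge2,\\ q,&\text{otherwise.}\end{cases}$$

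**Lemma 8.** *Let $S\ge2$ and $\delta\le1/16$. If a learner has loss below $\gamma H\eta/9$ with probability at least $1-\delta$ on every $\mathcal M_\xi$, then*

$$\eta^2\ge\frac{HSk\log(S/\delta)}{192K}.$$

*Proof.* Class $\xi_s$ has the smallest exit probability at $s$, by a margin of at least $q\eta$. By (9), a policy that gives this class probability at most $1/2$ loses at least

$$\frac{\gamma q\eta/2}{(3(1-\gamma)/2)^2}=\frac{\gamma H\eta}9.$$

Let $\hat\xi_s$ be the most likely class at $s$ under the returned policy. Then $\hat\xi=\xi$ with probability at least $1-\delta$, for every $\xi$.

Draw the coordinates $\xi_s$ independently, equal to $1$ with probability $1/2$ and otherwise uniform on $\{2,\dots,k\}$. Let $\Pr_{s,c}$ denote conditioning on $\xi_s=c$. Define

$$B_s=\{\hat\xi_s=1,\ \hat\xi_{s'}=\xi_{s'}\text{ for all }s'\ne s\},\qquad x_{s,c}=\Pr\nolimits_{s,c}(B_s).$$

We have $x_{s,1}\ge1-\delta$. On $B_s\cap\{\xi_s\ne1\}$, the estimate is wrong at $s$ and nowhere else. These failure events are disjoint, so

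$$\frac1{d(k-1)}\sum_s\sum_{c\ge2}x_{s,c}\le\frac{2\delta}d. \tag{10}$$

Let $n_{s,c}$ be the number of queries to class $c$ at state $s$. For $c\ge2$, changing $\xi_s$ from $1$ to $c$ affects only these queries. Each contributes the Bernoulli relative entropy

$$\mathrm{kl}\big(q,q(1-2\eta)\big)\le\frac{(2\eta q)^2}{(q/2)(1/2)}=\frac{8\eta^2}H.$$

Apply the chain rule to the joint law of the other coordinates of $\xi$, the learner's randomness and its observations. Then apply data processing to $B_s$, as in Kaufmann et al. (2016). This gives

$$\frac{8\eta^2}H\,\mathbb E_{s,1}[n_{s,c}]\ge\mathrm{kl}(x_{s,1},x_{s,c})\ge(1-\delta)\log\frac1{x_{s,c}}-\log2.$$

Since $\Pr(\xi_s=1)=1/2$, we have $\sum_{s,c}\mathbb E_{s,1}[n_{s,c}]\le2\sum_{s,c}\mathbb E[n_{s,c}]\le2K$. Sum over $s$ and $c\ge2$, and use Jensen's inequality with (10):

$$\frac{16\eta^2K}H\ge d(k-1)\Big[(1-\delta)\log\frac d{2\delta}-\log2\Big].$$

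Put $y=\log(S/\delta)\ge5\log2$. Then $\log(d/(2\delta))\ge y-2\log2\ge3y/5$, so the bracket is at least $(9/16-1/5)y\ge y/3$. Together with $d(k-1)\ge Sk/4$, this proves the lemma. ∎

**Proof of part (a).** Take the classes to be the groups, so that both deviation factors vanish. Set $\eta=\psi(G)/(14\gamma H)$. Since $14^2>192$, the conclusion of Lemma 8 fails. Hence $\mathcal E(K)\ge\gamma H\eta/9=\psi(G)/126$.

**Lower bound in part (c).** Take the classes to be single actions. The reward deviation is zero, and the transition deviation is at most $2q\eta=\eta/H$. If $\beta_P>0$, choose

$$\eta=\tfrac1{14}\min\{\psi(A)/(\gamma H),\ H\beta_P\}.$$

The instances belong to the class. Lemma 8 and $\Phi(\beta_P,0)\le\gamma H^2\beta_P$ give

$$\mathcal E(K)\ge\min\{\psi(A),\Phi(\beta_P,0)\}/126.$$

This is trivial if $\beta_P=0$. Averaging it with part (a) gives $\mathcal E(K)\ge M/252$.

### C.2 Lower Bound on the Approximation Error

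Suppose $K\le dA/4$. Let $\mathcal M^0$ give every action at every state $s\ge1$ the reward $1-\beta_R$ and exit probability $\beta_P$. Obtain $\mathcal M^{s,a}$ by changing the single pair $(s,a)$ to have reward one and exit probability zero. All these MDPs belong to the class.

Run a learner on $\mathcal M^0$. Among the $dA$ pairs with $s\ge1$, it queries at most $dA/4$. Its policy gives probability above $3/(2A)$ to at most $2dA/3$ of them. At least $dA/12$ pairs have neither property. Hence some fixed $(s,a)$ has neither property with probability at least $1/12>\delta$.

This event has the same probability on $\mathcal M^{s,a}$, because the two MDPs generate the same observations until $(s,a)$ is queried. In $\mathcal M^{s,a}$, the optimal value at $s$ is $H$. By (9), a policy that plays $a$ at $s$ with probability $w\le3/(2A)$ loses

$$\Phi\big((1-w)\beta_P,(1-w)\beta_R\big)\ge(1-w)\Phi(\beta_P,\beta_R).$$

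Together with part (a), this proves the lower bound in part (b).

### C.3 Upper Bounds

Use exact planning and a deterministic lower-level policy. A budget $K\ge2SG$ can be rounded down to a multiple of $2SG$ at the cost of a factor of at most two. Also $\Lambda\le14\log(S/\delta)$. Lemma 2 therefore gives estimation error at most

$$\gamma\sqrt{56\,SGH^3\log(S/\delta)/K}.$$

Alternatively, $SG$ queries reveal all group rewards, and maximizing the immediate reward loses at most $\gamma H$ in $\mathcal M_G$. The better of these two guarantees is at most $\sqrt{56}\,\psi(G)\le8\psi(G)$. Adding Lemma 1 proves the upper bound in part (b).

For part (c), the same argument with singleton groups gives $\mathcal E(K)\le8\psi(A)$. Alternatively, spend $SA$ queries reading all rewards, and let $\pi^{\mathsf i}$ maximize the reward in each group at each state. At least $K/2\ge2SG$ queries remain. By Lemmas 1 and 2, $\mathcal E(K)\le\Phi(\beta_P,0)+\sqrt{112}\,\psi(G)$. The smaller of the two bounds is at most $11M$. ∎

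## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Assadi, S. and Wang, C. (2020). Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.
- Chang, H. S., Givan, R., and Chong, E. K. P. (2004). Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 14.
- Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42.
- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12.
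- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7.
- Feng, F., Yin, W., and Yang, L. F. (2019). How does an approximate model help in reinforcement learning? arXiv:1912.02986.
- Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25.
- Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17.
- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.
- Li, Y., Ju, P., and Shroff, N. (2023). Achieving sample and computational efficient reinforcement learning by action space reduction via grouping. arXiv:2306.12981.
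- Lobel, S. and Parr, R. (2024). An optimal tightness bound for the simulation lemma. arXiv:2406.16249.
- Mannor, S. and Tsitsiklis, J. N. (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5.
- Mortensen, O. and Talebi, M. S. (2026). On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763.
- Zurek, M. and Chen, Y. (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
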